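# Sharp concentration and almost sure rates for Neyman–Scott point processes with location-dependent elliptical kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study innovations of Neyman–Scott processes on $\mathbb R^d$, $d\ge2$, with bounded parameters, whose Matérn or Thomas kernel has an elliptical shape depending on the offspring location. When the axes are bounded below, we find the best concentration inequality that is uniform in the shape, up to constants and over an exponentially large range of deviations. We also find the worst almost sure rate on increasing windows $W$. It is $(|W|\log|W|\log\log|W|)^{1/2}$ in the plane and $|W|^{1-1/d}\log\log|W|/\log\log\log|W|$ for $d\ge3$, where we obtain the exact constant. For planar kernels whose axes may shrink faster than $\|u\|^{-1-\epsilon}$, an integral test gives the worst rate along discs. For axes between polynomial bounds, the validity of the rate $|W|^{1-1/d+o(1)}$ along balls is equivalent to the Nikodym maximal conjecture. All the examples have constant intensity.

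*Keywords:* Cluster point processes; Innovations; Deviation lower bounds; Almost sure rates; Besicovitch sets.

## 1. Introduction

Clusters in a point pattern are often stretched along directions that change across the study region, for instance because of wind, slope or current. Neyman–Scott point processes (NSPP) are the standard model for clustering: a Poisson process of *mothers* produces offspring, which are scattered by a kernel $k$; see Møller and Waagepetersen (2004). A fixed elliptical kernel gives geometric anisotropy (Møller and Toftaker, 2014). This paper concerns elliptical kernels that vary from place to place, like those used by Higdon et al. (1999) for Gaussian fields.

For a point process $\mathbf X$ on $\mathbb R^d$ with intensity $\rho_{\mathbf X}$, the innovation (Baddeley et al., 2005) of a bounded function $\varphi$ on a window $W$ of volume $|W|$ is

$$I_W=I_W(\mathbf X;\varphi)=\sum_{u\in\mathbf X\cap W}\varphi(u)-\int_W\varphi(u)\rho_{\mathbf X}(u)\,du .$$

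Coeurjolly and Reynaud-Bouret (2019), hereafter CR, proved a Bernstein-type inequality for innovations of NSPP. Our starting point is a feature of their model: the kernel is normalised so that $k(u,\cdot)$ is a density for each *offspring* location $u$. The intensity can therefore remain constant however the kernel varies. For symmetric translation-invariant kernels, bounded parameters, and increasing convex windows that exhaust $\mathbb R^d$ with at least polynomial volume growth, CR deduce that almost surely

$$I_{W_n}=O\big(\sqrt{|W_n|\log|W_n|}\big).\tag{1}$$

Their proof rests on a Poisson inequality of Reynaud-Bouret (2003). Related results are due to Coeurjolly (2015) for Gibbs processes and to Khabou and Torrisi (2025) for Poisson shot noise. We know of no sharp bounds or almost sure rates for varying elliptical kernels.

We determine how far the inequality of CR can be improved uniformly over such kernels, and what replaces (1). The optimality of (1) for translation-invariant kernels is not addressed. Three ideas are borrowed from harmonic analysis: the $L^2$ argument for overlapping tubes (Córdoba, 1977; Strömberg, 1978; Katz, 1999), the Besicovitch set of Keich (1999), and random translation (Stein, 1961; Sawyer, 1966).

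Section 2 defines the model. Sections 3 and 4 assume that the axes are bounded below. Section 3 shows that, at level $e^{-t}$, the linear term of CR can be divided by $\log t$ over a large range of $t$, and that only constants can be gained after that. Section 4 finds the worst almost sure rate, which exceeds (1) by exactly $\sqrt{\log\log|W_n|}$ in the plane and by a power of $|W_n|$ when $d\ge3$. Section 5 treats shrinking axes and contains the integral test and the equivalence with the Nikodym conjecture. In particular, a planar Matérn-type process with constant intensity and dependence range 2 can violate the strong law of large numbers.

## 2. NSPP with elliptical kernels

Let $d\ge2$. We write $B(z,R)$ for the open ball, $B_R=B(o,R)$ and $\omega_d=|B_1|$. Let $\mathbf C$ be a Poisson process with intensity $\rho_{\mathbf C}$. As in CR, $\mathbf X$ is the Cox process driven by

$$\Lambda(u)=\ell(u)\sum_{c\in\mathbf C}k(u,c).$$

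Equivalently, the mothers $c$ have independent Poisson offspring with intensities $\ell(\cdot)k(\cdot,c)$.

A *shape field* is a Borel map $A$ from $\mathbb R^d$ to the symmetric positive definite matrices. We take

$$k(u,c)=\frac{g(\|A(u)^{-1}(c-u)\|)}{\det A(u)},$$

where $g(r)=\omega_d^{-1}\mathbf 1(r\le1)$ (Matérn) or $g(r)=(2\pi)^{-d/2}e^{-r^2/2}$ (Thomas). Every result holds for both profiles. In both cases $\max_r rg(r)=g(1)$, and the first profile is at most a constant times the second. Inequalities such as $A\ge w$ refer to all eigenvalues. The symmetric matrix with eigenvalue $L$ on $\mathbb Re$ and $w$ on $e^\perp$ is denoted by $D(e;L,w)$.

Throughout, we assume

$$\rho_{\mathbf C}\le\kappa,\qquad 0\le\ell\le\mu,\qquad\|\varphi\|_\infty\le1,$$

with $\kappa,\mu>0$, so that $\rho_{\mathbf X}\le\kappa\mu$. The *homogeneous case* is $\rho_{\mathbf C}=\kappa$, $\ell=\mu$, $\varphi=1$. In that case $I_W=N(W)-\kappa\mu|W|$ for every $A$, where $N$ counts the points of $\mathbf X$. The letters $K$ and $a$ denote positive constants that depend only on $d,\kappa,\mu$ and may change between occurrences.

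For a bounded Borel set $W$, put

$$\psi_W(c)=\int_Wk(u,c)\,du,\qquad f_W(c)=\int_W\varphi(u)\ell(u)k(u,c)\,du .$$

Then $|f_W|\le\mu\psi_W$ and $\int\psi_W=|W|$. If $k(\cdot,c)$ is also a density, as it is under translation invariance, then $\psi_W\le1$. In general $\psi_W$ is large where many ellipsoids meet.

Let $J(f)=\sum_{c\in\mathbf C}f(c)-\int f\rho_{\mathbf C}$. Following CR, we write

$$I_W=M_W+J(f_W),\qquad M_W=\sum_{u\in\mathbf X\cap W}\varphi(u)-\int_W\varphi\Lambda .$$

Let $f$ be integrable, with $|f|\le b$ and $\int f^2\rho_{\mathbf C}\le\sigma^2$. With $h(y)=(1+y)\log(1+y)-y$, Reynaud-Bouret (2003, Proposition 7) gives

$$\mathrm P(|J(f)|\ge x)\le2e^{-H(x)},\qquad H(x)=\frac{\sigma^2}{b^2}h\Big(\frac{bx}{\sigma^2}\Big)\ge\frac xb\log\frac{bx}{e\sigma^2},\tag{2}$$

$$\mathrm P\big(|J(f)|\ge\sigma\sqrt{2t}+bt/3\big)\le2e^{-t}.\tag{3}$$

These bounds also apply to $M_W$ given $\Lambda$. If $f\ge0$, the Laplace functional and the inequality $e^{-y}-1+y\le y^2/2$ for $y\ge0$ give

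$$\mathrm P(J(f)\le-x)\le e^{-x^2/(2\sigma^2)}.\tag{4}$$

## 3. Main result

Let $v(s)=s\log(2+s)$ if $d=2$, and $v(s)=s^{2-2/d}$ if $d\ge3$. Define

$$Q_W(t)=\sqrt{v(|W|)\,t}+|W|^{1-1/d}\frac t{\log t},\qquad\gamma_d=\frac d{d-1}\,\omega_d^{1/d}g(1).$$

The *radial field* is $A_*(u)=D(u;\max(1,2\|u\|),1)$, equal to the identity near $o$.

**Theorem 1.** *There are positive constants $K,a,R_0,t_0$, depending only on $d,\kappa,\mu$, such that the following hold.*

*(i) If $A\ge1$, $W$ is a bounded Borel set and $3\le t\le\exp(|W|^{1-1/d})$, then*
$$\mathrm P\big(|I_W|\ge KQ_W(t)\big)\le e^{-t}.$$

*(ii) In the homogeneous case with $A=A_*$, if $W=B_R$, $R\ge R_0$ and $t\ge t_0$, then*
$$\mathrm P\big(I_W\ge aQ_W(t)\big)\ge e^{-t}.$$

The proof uses two lemmas.

**Lemma 2.** *If $A\ge1$ on $W$, then*

$$\|\psi_W\|_\infty\le\gamma_d|W|^{1-1/d},\tag{5}$$
$$\|\psi_W\|_2^2\le Kv(|W|),\tag{6}$$
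$$|\{\psi_W>|W|^{1-1/d}/s\}|\le Ks^4\qquad(s\ge1).\tag{7}$$

*Proof.* Let $L=\|A(u)\|$. Since $\det A(u)\ge L$,
$$k(u,c)\le L^{-1}g(\|u-c\|/L)\le g(1)/\|u-c\|.$$
Among sets of volume $|W|$, the integral of the right-hand side is largest on the ball centred at $c$. This gives (5).

For (6) and (7) we may assume that $g$ is Gaussian. Let $p_S$ be the centred normal density with covariance $S$. Then
$$\|\psi_W\|_2^2=\int_W\int_Wp_S(x)\,du'du,\qquad x=u'-u,\quad S=A(u)^2+A(u')^2.$$
At the cost of a factor 2, restrict the integral to $\|A(u')\|\le\|A(u)\|=L$. Let $e$ be a unit eigenvector of $A(u)$ for $L$, let $x'$ be the projection of $x$ on $e^\perp$, and put $y=\|S^{-1/2}x\|$. Then $y\ge\|x\|/(\sqrt2L)$, $\|S^{-1/2}e\|\le1/L$ and $\|S^{-1/2}\|\le1$.

Apply Hadamard's inequality to the images under $S^{-1/2}$ of $e$, $x$ and $d-2$ orthonormal vectors orthogonal to both. It gives $\|x'\|\det S^{-1/2}\le y/L$. Also $\det S^{-1/2}\le1/L$. Hence

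$$\det S^{-1/2}\le\frac{1+y}{L(1+\|x'\|)},\qquad p_S(x)\le\frac{Ke^{-\|x\|^2/(8L^2)}}{L(1+\|x'\|)}.\tag{8}$$

Fix $u$ and integrate over $u'\in W$. If $d=2$, the strip $\|x'\|\le|W|$ contributes at most $K\log(1+|W|)$, and the rest of $W$ at most $K$. If $d\ge3$, the last bound is at most $KF(x)$, where $F(x)=(\|x\|\|x'\|)^{-1}$. Since $d/2<d-1$, the function $\|x'\|^{-d/2}$ is integrable on the unit sphere, so $|\{F>z\}|\le Kz^{-d/2}$. Therefore
$$\int_{W-u}F\le\int_0^\infty\min(|W|,Kz^{-d/2})\,dz\le K|W|^{1-2/d}.$$
This proves (6). For $d\ge3$, (7) follows by Chebyshev's inequality.

Now let $d=2$. Minus the Laplacian of $p_S$ is at most $\operatorname{tr}(S^{-1})p_S$, and (8) gives
$$\operatorname{tr}(S^{-1})=\operatorname{tr}S/\det S\le4(1+y)^2(1+\|x'\|)^{-2}.$$
The same symmetrisation yields
$$\|\nabla\psi_W\|_2^2\le K\int_W\int_{\mathbb R^2}\frac{e^{-\|x\|^2/(8L^2)}}{L(1+\|x'\|)^3}\,dx\,du\le K|W|.$$
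So $\tilde\psi=\psi_W*p_{w^2\mathrm{Id}}$ satisfies $\|\psi_W-\tilde\psi\|_2^2\le Kw^2|W|$. On the other hand, $\tilde\psi$ is the function $\psi_W$ of the field $(A^2+w^2\mathrm{Id})^{1/2}\ge w$. The proof of (5) thus gives $\tilde\psi\le\gamma_2|W|^{1/2}/w$. Take $w=2\gamma_2s$ and apply Chebyshev's inequality to $\psi_W-\tilde\psi$ to get (7). $\square$

**Lemma 3.** *Consider the homogeneous case with $d=2$ and $A\ge1$. Suppose that $A=A_*(\cdot-z)$ on $B(z,R)\subset W$, that $|W|\le30R^2$, and that $R$ exceeds a large constant. Then there is a Borel set $G\subset B(z,R)$ such that, for each choice of sign,*
$$\mathrm P\Big(\pm J(f_W\mathbf 1_G)\ge a\sqrt{v(|W|)t}\Big)\ge e^{-t/2}\qquad(9\le t\le\sqrt R).$$

*Proof.* Take $z=o$ and $1\le\|c\|\le R/4$. Consider the points $u$ with $R/2\le\|u\|<R$ whose angle with $c$ is at most $1/(2\|c\|)$. They fill an area $3R^2/(8\|c\|)$. Each satisfies $\|A(u)^{-1}(c-u)\|^2\le(3/4)^2+(1/2)^2<1$, and so $k(u,c)\ge g(1)/(2R)$. Thus $\psi_W(c)\ge aR/\|c\|$.

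Let $G$ be the annulus $\sqrt R\le\|c\|\le R/4$ with the set $\{\psi_W>R^{3/4}\}$ removed. By (6), the removed area is at most $K\sqrt R\log R$. Hence
$$\sigma^2:=\operatorname{Var}J(f_W\mathbf 1_G)\ge aR^2\int_G\|c\|^{-2}dc\ge aR^2\log R.$$

Let $m=\lfloor t/9\rfloor$. Splitting $\mathbf C$ into $m$ independent Poisson processes of intensity $\kappa/m$ gives $J(f_W\mathbf 1_G)=\sigma m^{-1/2}\sum_{i=1}^mY_i$. The $Y_i$ are i.i.d. and centred, with variance 1, and for large $R$
$$\mathrm EY_i^4\le3+m\mu^2R^{3/2}/\sigma^2\le4.$$
Hölder's inequality gives $\mathrm E|Y_i|\ge1/2$, so $\mathrm E(\pm Y_i)_+\ge1/4$. By Cauchy–Schwarz, $\mathrm P(\pm Y_i\ge1/8)\ge1/64$. Therefore $\pm J(f_W\mathbf 1_G)\ge\sigma\sqrt m/8$ with probability at least $64^{-m}\ge e^{-t/2}$. $\square$

*Proof of Theorem 1.* Write $b=|W|^{1-1/d}$ and $Q=Q_W(t)$.

(i) Let $|f|\le\mu\psi_W$ and $G=\{\psi_W>b/\log t\}$. By (3) and (6), $|J(f\mathbf 1_{G^c})|\le KQ$ except with probability $2e^{-2t}$. By (5) and (7), the variance of $J(f\mathbf 1_G)$ is at most $Kb^2\log^4t$. Thus (2) gives
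$$\mathrm P\big(|J(f\mathbf 1_G)|\ge\mu\gamma_dby\big)\le2\exp\Big(-y\log\frac y{K\log^4t}\Big).$$
If $y$ is a large constant times $t/\log t$, the logarithm is at least $\frac12\log t$, and the bound is at most $2e^{-2t}$. Hence $\mathrm P(|J(f)|\ge KQ)\le4e^{-2t}$.

Apply this to $f_W$, and to the same function with $\varphi=1$. Outside an event of probability $8e^{-2t}$, we obtain $|J(f_W)|\le KQ$ and $\int_W\Lambda\le\kappa\mu|W|+KQ$. By (3) given $\Lambda$,
$$|M_W|\le2\Big(t\int_W\Lambda\Big)^{1/2}+t$$
except with probability $2e^{-2t}$. The range of $t$ ensures that $t\le Q$ and $t|W|\le Q^2$. Since $10e^{-2t}\le e^{-t}$, (i) follows.

(ii) We first find a set $G$ with
$$\mathrm P\big(J(f_W\mathbf 1_G)\ge aQ\big)\ge e^{-t/2}.\tag{9}$$
If the first term of $Q$ is larger than the second, then $d=2$ and $t\le\sqrt R$, provided $R_0$ is large. Lemma 3 then applies.

Otherwise take $G=B_{1/4}$. For $c\in G$ and $\|u\|\ge1$ we have $k(u,c)\ge g(1)/(2\|u\|)$, so $\psi_W\ge ab$ on $G$. For large $t$, the set $G$ contains at least $m=\lceil t/(4\log t)\rceil$ mothers with probability at least $e^{-t/2}$. On this event, (5) gives $J(f_W\mathbf 1_G)\ge abm-Kb$. This proves (9).

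Keep the constant $a$ of (9). The variable $J(f_W\mathbf 1_{G^c})$ is independent of $J(f_W\mathbf 1_G)$ and has variance at most $KQ^2/t$. So, for large $t$, we have $\int_W\Lambda\ge\kappa\mu|W|+aQ/2$ with probability at least $e^{-t/2}/2$. On that event $N(W)$ conditionally dominates a Poisson variable with mean $\kappa\mu|W|+aQ/2$. By Chebyshev's inequality, it exceeds $\kappa\mu|W|+aQ/4$ with conditional probability at least $1/2$. Finally, $e^{-t/2}/4\ge e^{-t}$. $\square$

**Remark 4.** Inserting (5) and (6) into inequality (13) of CR gives a deviation of order $\sqrt{v(|W|)t}+|W|^{1-1/d}t$. Uniformly over $A\ge1$, and in the range of Theorem 1(i), the factor $1/\log t$ is therefore the only possible improvement in order.

## 4. Almost sure behaviour of $I_W$

For large $s$, put
$$\Gamma(s)=\begin{cases}\sqrt{s\log s\,\log\log s},&d=2,\\[1mm] s^{1-1/d}\,\dfrac{\log\log s}{\log\log\log s},&d\ge3.\end{cases}$$

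**Theorem 5.** *(i) Let $A\ge1$, and let $(W_n)$ be increasing bounded Borel sets with $|W_n|\to\infty$. Almost surely,*
$$\limsup_{n\to\infty}\frac{|I_{W_n}|}{\Gamma(|W_n|)}\le\begin{cases}K,&d=2,\\ \mu\gamma_d,&d\ge3.\end{cases}$$

*(ii) There is a field with $1\le A(u)\le K(1+\|u\|)$ such that, in the homogeneous case and for $W_n=B_n$, this upper limit is almost surely at least $a$ if $d=2$, and equal to $\mu\gamma_d$ if $d\ge3$.*

*Proof.* (i) By inserting the sets $W_n\cup(W_{n+1}\cap B_r)$, with $W_0=\emptyset$, we obtain an increasing family $(V_s)_{s\ge0}$ such that $|V_s|=s$ and $V_{|W_n|}=W_n$ up to null sets.

Given $\Lambda$, the sequence $M_{W_n}$ is a martingale. Doob's inequality and (6) give, for $T\ge1$,
$$\mathrm E\max_{|W_n|\le T}M_{W_n}^4\le K\,\mathrm E\Big[\int_{V_T}\Lambda+3\Big(\int_{V_T}\Lambda\Big)^2\Big]\le KT^2.$$
The Borel–Cantelli lemma along $T=2^j$ shows that almost surely
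$$M_{W_n}=O\big(\sqrt{|W_n|\log|W_n|}\big)=o(\Gamma(|W_n|)).\tag{10}$$

The process $Y_s=J(f_{V_s})=\int_{V_s}\varphi(\Lambda-\rho_{\mathbf X})$ is continuous. Let $H$ be as in (2), with $b=\mu\gamma_dT^{1-1/d}$ and $\sigma^2=Kv(T)$. Suppose that $0\le s<s'\le T$ and $s'-s\le2^{-i}T$. By Lemma 2, the variable $2^{i/2}(Y_{s'}-Y_s)$ satisfies (2) with this $H$. As $H$ is convex and $H(0)=0$,
$$\mathrm P\big(|Y_{s'}-Y_s|\ge i2^{-i/2}x\big)\le2e^{-iH(x)}\qquad(i\ge1).$$
Given $\epsilon>0$, choose $i_0$ with $\sum_{i>i_0}i2^{-i/2}\le\epsilon$. Apply (2) directly on the dyadic grid of level $i_0$, and chain through the finer grids. If $H(x)\ge1$, this gives
$$\mathrm P\Big(\sup_{s\le T}|Y_s|>(1+\epsilon)x\Big)\le2^{i_0+1}e^{-H(x)}+\sum_{i>i_0}2^{i+1}e^{-iH(x)}\le K_\epsilon e^{-H(x)}.$$

If $d=2$, let $x$ be a large constant times $\Gamma(T)$. Then $bx/\sigma^2\to0$, so $H(x)\sim x^2/(2\sigma^2)\ge2\log\log T$. If $d\ge3$, let $x=(1+\epsilon)\mu\gamma_d\Gamma(T)$. Then $H(x)\sim(1+\epsilon)\log\log T$. In both cases the probabilities are summable along $T=(1+\epsilon)^j$. Since $\Gamma$ is regularly varying, letting $\epsilon\to0$ proves (i).

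(ii) By (10), it suffices to bound $|J(f_W)|$ from below along a subsequence $U_j$ of the balls. Write $f_j=f_{U_j}$ and $\Gamma_j=\Gamma(|U_j|)$. Only large $j$ are used, and $A$ is the identity wherever it is not specified.

*The case $d=2$.* Let $U_j=B_{3^{j+1}}$ and $z_j=(2\cdot3^j,0)$. Put $A=A_*(\cdot-z_j)$ on the disjoint discs $B(z_j,3^j)\subset U_j$. Lemma 3 with $t=\log j$ provides disjoint sets $G_j$ such that $Z_j=J(f_j\mathbf 1_{G_j})$ satisfies
$$\mathrm P(\pm Z_j\ge2a\Gamma_j)\ge j^{-1/2}.$$
Let $\mathcal F_j$ be generated by the mothers outside $\bigcup_{i>j}G_i$. Write $J(f_j)=Z_j'+Z_j+Z_j''$, where $Z_j''$ is the contribution of $\bigcup_{i>j}G_i$. Then $Z_j'$ is $\mathcal F_{j-1}$-measurable, and $Z_j$ is independent of $\mathcal F_{j-1}$.

The events $F_j=\{|Z_j'+Z_j|\ge2a\Gamma_j\}\in\mathcal F_j$ therefore satisfy $\mathrm P(F_j\mid\mathcal F_{j-1})\ge j^{-1/2}$. By the conditional Borel–Cantelli lemma, infinitely many of them occur. Moreover, $Z_j''$ is independent of $\mathcal F_j$, and (6) gives $\mathrm P(|Z_j''|>a\Gamma_j)\le K/\log j$. Conditioning on the first $j\ge j_0$ for which $F_j$ occurs, we get
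$$\mathrm P\big(|J(f_j)|\ge a\Gamma_j\text{ for some }j\ge j_0\big)\ge1-K/\log j_0 .$$
Now let $j_0\to\infty$.

*The case $d\ge3$.* Let $U_j=B_{j!}$, $b_j=|U_j|^{1-1/d}$, $z_j=(j,0,\dots,0)$ and $\eta_j=1/\log\log j$. On $U_j\setminus U_{j-1}$ put
$$A(u)=D\Big(u-z_j;\frac{\|u-z_j\|}{1-\eta_j},1\Big).$$
For such $u$ and for $c\in G_j=B(z_j,\eta_j)$, we have $\|A(u)^{-1}(c-u)\|\le1$. Hence $k(u,c)\ge(1-\eta_j)g(1)/\|u-z_j\|$, and integration gives $f_j\ge(1-o(1))\mu\gamma_db_j$ on $G_j$.

Fix $\epsilon\in(0,1)$ and let $m_j=\lfloor(1-\epsilon)\log j/\log\log j\rfloor$. The disjoint balls $G_j$ contain exactly $m_j$ mothers with probabilities
$$e^{-\kappa|G_j|}(\kappa|G_j|)^{m_j}/m_j!=j^{-1+\epsilon+o(1)}.$$
Almost surely this happens infinitely often. For these $j$, since the compensator is $o(b_j)$ by (5), we have $J(f_j\mathbf 1_{G_j})\ge(1-o(1))\mu\gamma_db_jm_j$. By (4) and (6),
$$\mathrm P\big(J(f_j\mathbf 1_{G_j^c})\le-\epsilon b_jm_j\big)\le e^{-a\epsilon^2m_j^2},$$
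which is summable. Since $b_jm_j\sim(1-\epsilon)\Gamma_j$, letting $\epsilon\to0$ completes the proof. $\square$

## 5. Kernels with shrinking axes

The preceding examples use long ellipsoids. We now allow thin ones, and our examples will satisfy $A\le1$. With the Matérn profile, the restrictions of $\mathbf X$ to sets more than 2 apart are then independent. Both theorems of this section rely on the next two lemmas.

**Lemma 6.** *For every shape field, $1\le q\le2$, $R\in\mathbb N$ and $x>0$,*
$$\mathrm P\Big(\max_{n\le R}|I_{B_n}|>x\Big)\le K\big(x^{-2}|B_R|+x^{-q}\|\psi_{B_R}\|_q^q\big).$$

*Proof.* We may assume $\varphi\ge0$. Doob's inequality for $M_{B_n}$ accounts for the first term. With $G=\{\psi_{B_R}>x\}$,
$$\mathrm E\max_{n\le R}|J(f_{B_n}\mathbf 1_G)|\le2\kappa\mu\int_G\psi_{B_R}\le2\kappa\mu\,x^{1-q}\|\psi_{B_R}\|_q^q.$$
The increments of $S_n=J(f_{B_n}\mathbf 1_{G^c})$ are increasing functions of $\mathbf C$. They are thus associated, by the Harris–FKG inequality (Last and Penrose, 2018, Theorem 20.4). For partial sums of centred, square-integrable, associated variables, Newman and Wright (1981, Theorem 2) prove $\mathrm E(\max_{n\le R}S_n)^2\le\mathrm ES_R^2$. Applying this to $\pm S_n$ gives
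$$\mathrm E\max_{n\le R}S_n^2\le2\kappa\mu^2x^{2-q}\|\psi_{B_R}\|_q^q.$$
Markov's inequality concludes the proof. $\square$

**Lemma 7.** *For $j$ in an infinite set of positive integers, let $A_j$ be a shape field on $B_1$, and let $E_j=\{c\in B_3:\psi_{B_1}(c)\ge\lambda_j\}$ be computed with $A_j$. Suppose that*
$$\lambda_j2^{-j(d-1)}\to\infty\qquad\text{and}\qquad\sum_j2^{jd}|E_j|=\infty.$$
*Then there is a field, whose values on each shell $2^j\le\|u\|<2^{j+1}$ are the identity or values of $A_j$, such that in the homogeneous case, almost surely,*
$$\max_{2^j\le n\le2^{j+1}}|I_{B_n}|\ge\mu\lambda_j/5\quad\text{for infinitely many }j.$$

*Proof.* For each large $j$ in the set, place at least $a2^{jd}$ disjoint balls $B(z,3)$ in the shell. Put $A=A_j(\cdot-z)$ on each $B(z,1)$, and $A=\mathrm{Id}$ elsewhere. A mother in $z+E_j$ has at least $\mu\lambda_j/2$ offspring in $B(z,1)$ with probability at least $1/2$. By the marking theorem, the mothers that do so form a Poisson process of infinite total intensity. They therefore occur in infinitely many shells.

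For such a mother, $B(z,1)\subset B_{n+3}\setminus B_n$ for some $n$ with $2^j\le n\le2^{j+1}-3$. Consequently $I_{B_{n+3}}-I_{B_n}\ge\mu\lambda_j/2-K2^{j(d-1)}$. $\square$

**Theorem 8.** *Let $d=2$. Let $\delta:[0,\infty)\to(0,1]$ be nonincreasing, with $\delta(r)\le r^{-1-\epsilon}$ for some $\epsilon>0$ and all large $r$. Let $\beta>0$ be such that, for large $r$, $\beta(r)/r$ is nondecreasing and $\beta(r)/r^2$ is nonincreasing. Consider*
$$\int^\infty\frac{r\log(1/\delta(r))}{\beta(r)^2}\,dr.\tag{11}$$

*(i) If (11) converges, then $I_{B_n}=o(\beta(n))$ almost surely for each field with $A(u)\ge\delta(\|u\|)$.*

*(ii) If (11) diverges, there is a field with $\delta(\|u\|)\le A(u)\le1$ such that, in the homogeneous case, $\limsup|I_{B_n}|/\beta(n)=\infty$ almost surely.*

*Proof.* Put $L_j=\log(1/\delta(2^j))$ and $\beta_j=\beta(2^j)$. The integral converges if and only if $\sum4^jL_j/\beta_j^2$ does. Rescaling (6) shows that
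$$\|\psi_W\|_2^2\le K|W|\log(2+|W|/w^2)\quad\text{if }A\ge w\text{ on }W.\tag{12}$$
In (i) we thus have $\|\psi_{B_{2^j}}\|_2^2\le K4^jL_j$ for large $j$. Lemma 6 with $q=2$, the Borel–Cantelli lemma and $\beta_{j+1}\le4\beta_j$ prove (i).

For (ii), we first construct a field on $B_1$. Let $m\ge1$ be an integer, $0<\alpha\le1/8$ and $w=\alpha2^{-m}$. Adapting Keich (1999), consider the lines
$$l(t)=\sum_{i=1}^m\xi_i2^{-i}(t-i/m)+\zeta(t-1),\qquad\xi\in\{0,1\}^m,\quad0\le\zeta<2^{-m}.$$
Let $P$ be the set of $(t,y)$ such that $0\le t\le1$ and $|y-l(t)|\le2^{-m}$ for one of these lines. If $(i-1)/m\le t\le i/m$ and $\xi_1,\dots,\xi_{i-1}$ are fixed, then $l(t)$ lies in an interval of length $2^{2-i}/m+2^{-m}$. The section of $P$ at $t$ therefore has measure at most $2/m+3\cdot2^{i-1-m}$. Integration gives $|P|\le5/m$.

For $t\ge2$, each coefficient $2^{-i}(t-i/m)$ is at least twice the next. The $2^m$ sums over $i$ are therefore $2^{-m}(t-1)$-separated. So $(\xi,\zeta)\mapsto l(t)$ is injective, and its image is a subset of $[0,t]$ of measure $t-1$. The points $u=\alpha(t,l(t))$ with $1/(4\alpha)\le t\le1/(2\alpha)$ thus fill an area of at least $3/64$ in $B_1$, and each determines its line.

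At such a point put $A(u)=D(e;1,w)$, where $e$ is the direction of the line. Put $A=\mathrm{Id}$ elsewhere. If $c=\alpha(t',l(t')+y)$ with $0\le t'\le1$ and $|y|\le2^{-m-2}$, then
$$\|A(u)^{-1}(c-u)\|\le\sqrt2/2+1/4<1,$$
so $k(u,c)\ge g(1)/w$. These points $c$ fill an area $\alpha w/2$ in $\alpha P\subset B_3$. Hence $\int_{\alpha P}\psi_{B_1}\ge10a_0\alpha$, where $a_0=3g(1)/1280$. The part of $\alpha P$ on which $\psi_{B_1}<a_0m/\alpha$ contributes at most $5a_0\alpha$. Cauchy–Schwarz and (12) now give
$$|\{c\in B_3:\psi_{B_1}(c)\ge a_0m/\alpha\}|\ge\frac{a\alpha^2}{\log(1/w)}.\tag{13}$$

It remains to choose the parameters. Since $\beta_j=O(4^j)$, the series $\sum4^j\min(L_j,\beta_j)/\beta_j^2$ diverges. We can therefore choose $\lambda_j$ with $\lambda_j/\beta_j\to\infty$ and
$$\sum_j4^j\min(L_j,\lambda_j)/\lambda_j^2=\infty.\tag{14}$$
Fix $\eta>0$ with $(1-\eta)(1+\epsilon)>1$. As $L_j\ge(1+\epsilon)j\log2$ for large $j$, the indices with $\lambda_j>e^{(1-\eta)L_j}$ contribute a finite amount to (14). Discard them. For the remaining large $j$, take
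$$m_j=\big\lfloor\min(\eta,1/(8a_0))\min(L_j,\lambda_j)\big\rfloor,\qquad\alpha_j=a_0m_j/\lambda_j,\qquad w_j=\alpha_j2^{-m_j}.$$
Then $1/\lambda_j\le\alpha_j\le1/8$ and
$$\log(1/w_j)\le\log\lambda_j+m_j\le\min(L_j,2\lambda_j).$$
Thus $w_j\ge\delta(2^j)$, and by (13) the set $E_j$ of Lemma 7 has area at least a constant times $\min(L_j,\lambda_j)/\lambda_j^2$. Since $\lambda_j/2^j\to\infty$, that lemma proves (ii). $\square$

**Remark 9.** For $\delta(r)=(1+r)^{-2}$, the rate $|B_n|^{1/2}\log|B_n|\,(\log\log|B_n|)^s$ holds for all admissible fields if and only if $s>1/2$. Taking $\beta(r)=r^2$, for any $\delta$ as in Theorem 8, shows that in the homogeneous case $N(B_n)/|B_n|$ is strongly consistent for all admissible fields if and only if $\int^\infty r^{-3}\log(1/\delta(r))\,dr<\infty$.

We return to general $d$. For $L\ge w>0$, let $\mathcal N_{L,w}f(u)$ be the supremum over $e$ of the average of $|f|$ on $u+D(e;L,w)B_1$. Then $\mathcal N_\delta=\mathcal N_{1,\delta}$ is the Nikodym maximal operator; using tubes instead of ellipsoids changes its $L^p$ norm only by constants. By scaling, $\mathcal N_{L,w}$ and $\mathcal N_{w/L}$ have the same $L^p$ norm. Call a field *tempered* if $\|A(u)\|+\|A(u)^{-1}\|$ is bounded by a polynomial in $\|u\|$.

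**Theorem 10.** *For $2\le d\le p<\infty$, the following are equivalent.*

*(a) For every $\epsilon>0$, $\|\mathcal N_\delta\|_{L^p\to L^p}=O(\delta^{-\epsilon})$ as $\delta\to0$.*

*(b) For every tempered field, all $\rho_{\mathbf C},\ell,\varphi$ as in Section 2, and every $\epsilon>0$, almost surely $I_{B_n}=O(|B_n|^{1-1/p+\epsilon})$.*

*(c) The conclusion of (b) holds in the homogeneous case for every tempered field with $A\le1$.*

*Proof.* Let $q=p/(p-1)\in(1,2]$. Clearly (b) implies (c).

*(a) implies (b).* Let $W=B_R$ with $R$ large. Then $\delta\le A\le1/\delta$ on $W$, where $\delta$ is a fixed negative power of $R$. To bound $\psi_W$ we may assume that $g$ is Gaussian. For $f\ge0$ and $u\in W$,
$$\int k(u,c)f(c)\,dc=\mathrm Ef(u+\tau V+\delta Z),\qquad V=(A(u)^2-\delta^2\mathrm{Id})^{1/2}\Theta.$$
Here $Z$ is standard normal, $\Theta$ is uniform on the sphere, $\tau$ has the $\chi_d$ law, and the three are independent.

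The density of $\tau$ is at most $K$ times the $N(0,2)$ density. After this replacement, and given $V$, the vector $\tau V+\delta Z$ has the law of $D(e;L,\delta)Z$ for some $e$ and some $\delta\le L\le2/\delta$. Rounding $L$ up to a number $2^i\delta$ costs a factor 2. Finally, $Z$ has the law of $\varsigma U$, with $U$ uniform on $B_1$ and $\varsigma>0$ independent of $U$. Therefore
$$\int k(u,c)f(c)\,dc\le K\sum_{0\le i\le\log_2(4/\delta^2)}\mathrm E\,\mathcal N_{2^i\delta\varsigma,\,\delta\varsigma}f(u).$$
By (a) and Minkowski's inequality, the $L^p$ norm of the right-hand side is $O(|W|^{\epsilon/2})\|f\|_p$. Integrating over $W$ and using duality gives $\|\psi_W\|_q=O(|W|^{1/q+\epsilon/2})$. The bound of Lemma 6 with $x=|W|^{1/q+\epsilon}$ is then summable along $R=2^j$. This proves (b).

*(c) implies (a).* Suppose that (a) fails. The norm of $\mathcal N_\delta$ is at most 1 on $L^\infty$ and at most $\delta^{1-d}$ on $L^1$. Weak-type $(p,p)$ bounds $O(\delta^{-\epsilon})$ for all $\epsilon$ would imply (a): interpolate first with $L^\infty$ to an exponent slightly above $p$, and then with $L^1$. So there are $\epsilon\in(0,1)$, arbitrarily small $\delta$, functions $f\ge0$ and sets $F\subset\{\mathcal N_\delta f>1\}$ with
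$$0<\delta^{-\epsilon}\|f\|_p^p\le|F|<\infty.$$

Let $\Pi$ be an auxiliary Poisson process of intensity $1/|F|$, and put $\tilde f=\sup_{y\in\Pi}f(\cdot-y)$. For every $u$, we have $\mathrm E\tilde f(u)^p\le\delta^\epsilon$ and $\mathrm P(u\in F+\Pi)=1-e^{-1}$. Hence, for some realisation, $\int_{B_3}\tilde f^p\le K\delta^\epsilon$ while $\mathcal N_\delta\tilde f>1$ on at least half of $B_1$.

On that part of $B_1$, choose a direction $e(u)$ for which the average exceeds 1. The choice can be made measurably from a countable dense set. Take a fixed direction elsewhere, and put $A(u)=D(e(u);1,\delta)$. Then $\int_{B_3}\tilde f\psi_{B_1}\ge a$, and Hölder's inequality gives $\|\psi_{B_1}\mathbf 1_{B_3}\|_q\ge a\delta^{-\epsilon/p}$.

Put $\eta=\epsilon q/(2p)$. Since $\psi_{B_1}\le K\delta^{1-d}$, dyadic pigeonholing gives, for small $\delta$, a level $1\le\lambda\le K\delta^{1-d}$ such that $E=B_3\cap\{\psi_{B_1}\ge\lambda\}$ satisfies
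$$\lambda^q|E|\ge\delta^{-\eta}.\tag{15}$$
Also $\lambda|E|\le\int\psi_{B_1}=\omega_d$, so $\delta^{-\eta}\le K|E|^{1-q}$ and $|E|\to0$. Let $j$ be the least integer with $2^{jd}|E|\ge1$. Then $j\to\infty$, and (15) gives
$$\delta^{-\eta}\le K2^{jd(q-1)},\qquad\lambda^{q'}\ge a2^{jd},\qquad\text{where }q'=q-\frac\eta{d-1}\in(0,q).$$

Pass to a subsequence of $\delta$ along which the integers $j$ are distinct. Since $d/q'>d/q\ge d-1$, Lemma 7 applies. The resulting field satisfies $A\le1$, and it is tempered by the first inequality above. By the second, almost surely $\limsup|I_{B_n}|/|B_n|^{1/q'}>0$. As $1/q'>1-1/p$, (c) fails. $\square$

**Remark 11.** For $p=d$, statement (a) is the Nikodym maximal conjecture, which is equivalent to the Kakeya maximal conjecture (Tao, 1999). It holds for $d=2$ (Córdoba, 1977), and a proof for $d=3$ has been announced (OpenAI, 2026). None of our theorems assumes it. The fields of Theorem 5(ii) are tempered, so the exponent $1-1/d$ cannot be lowered. The conjecture is thus equivalent to the statement that no tempered field produces a larger exponent than those examples.

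## References

A. Baddeley, R. Turner, J. Møller, and M. Hazelton. Residual analysis for spatial point processes. *Journal of the Royal Statistical Society B*, 67:617–666, 2005.

J.-F. Coeurjolly. Almost sure behavior of functionals of stationary Gibbs point processes. *Statistics & Probability Letters*, 97:241–246, 2015.

J.-F. Coeurjolly and P. Reynaud-Bouret. A concentration inequality for inhomogeneous Neyman–Scott point processes. *Statistics & Probability Letters*, 148:30–34, 2019.

A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *American Journal of Mathematics*, 99:1–22, 1977.

D. Higdon, J. Swall, and J. Kern. Non-stationary spatial modeling. In *Bayesian Statistics 6*, 1999. arXiv:2212.08043.

N. H. Katz. Remarks on maximal operators over arbitrary sets of directions. *Bulletin of the London Mathematical Society*, 31:700–710, 1999.

U. Keich. On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$. *Bulletin of the London Mathematical Society*, 31:213–221, 1999.

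M. Khabou and G. L. Torrisi. Gaussian approximation and moderate deviations of Poisson shot noises with application to compound generalized Hawkes processes. *Advances in Applied Probability*, 57:305–345, 2025.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2018.

J. Møller and H. Toftaker. Geometric anisotropic spatial point pattern analysis and Cox processes. *Scandinavian Journal of Statistics*, 41:414–435, 2014.

J. Møller and R. P. Waagepetersen. *Statistical Inference and Simulation for Spatial Point Processes*. Chapman and Hall/CRC, 2004.

C. M. Newman and A. L. Wright. An invariance principle for certain dependent sequences. *Annals of Probability*, 9:671–675, 1981.

OpenAI. The Kakeya maximal conjecture in three dimensions. Preprint, github.com/openai/math, 2026.

P. Reynaud-Bouret. Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probability Theory and Related Fields*, 126:103–153, 2003.

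S. Sawyer. Maximal inequalities of weak type. *Annals of Mathematics*, 84:157–174, 1966.

E. M. Stein. On limits of sequences of operators. *Annals of Mathematics*, 74:140–170, 1961.

J.-O. Strömberg. Maximal functions associated to rectangles with uniformly distributed directions. *Annals of Mathematics*, 107:399–402, 1978.

T. Tao. The Bochner–Riesz conjecture implies the restriction conjecture. *Duke Mathematical Journal*, 96:363–375, 1999.
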